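\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\si}[1]{^{(#1)}}
\newcommand{\T}{^{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\mb}{\overline{m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rss}{RSS}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{\textbf{On the Minimax Sample Complexity of Multi-Task Learning of Gaussian Graphical Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many samples per task are needed to recover the support union of $K$ Gaussian graphical models with $N$ variables, degree $d$ and edge strength $\lambda$.
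We assume neither incoherence nor any bound on eigenvalues.
We prove upper and lower bounds that agree up to constants outside a narrow range of parameters, and up to a factor $O(\log d/\log\log d)$ inside it.
If every edge has strength $\lambda\le d^{-1/2}$ or more in every task, the optimal number of samples is of order $d+\lambda^{-2}(K^{-1}\log N+\sqrt{K^{-1}\log N})$.
For a single task, $O(d\log(eN/d)+\lambda^{-2}\log N)$ samples always suffice, while the best earlier bound was $O(d\lambda^{-2}\log N)$.
The estimator uses exhaustive search.
\end{abstract}

\section{Introduction}

The graph of a Gaussian graphical model records which variables interact directly, and structure learning is the problem of estimating this graph from data.
Data often come from several related sources, such as hospitals or tissue types.
The sources share a graph, but the sizes and signs of the interactions vary, and each source supplies few samples.
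One would like to know how far additional tasks can make up for missing samples.

\citet{HJS} addressed this question for the $\ell_{1,p}$-regularized likelihood.
Their Theorem~1 recovers the support union and edge signs under mutual incoherence.
Let $p'$ be the exponent dual to $p$.
With model-dependent constants suppressed, and for nonzero entries of size $\lambda$, that theorem requires
\begin{align}\label{eq:hjs}
M\gtrsim\left(d^2K^{4/p'}+\lambda^{-2}K^{2/p'}\right)\log(KN)
\end{align}
samples per task, a number that grows with $K$.
In this paper, we ask what the best estimator can achieve on Gaussian data when only the degree and the edge strength are constrained.

We make three contributions.
First, we prove a sufficient condition that involves no other property of the model.
When every edge has partial correlation at least $\lambda$ in magnitude in every task, it shows that
\begin{align}\label{eq:intro}
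M\gtrsim d+\frac{d\log(eN/d)}{K}+\frac1{\lambda^2}\left(\frac{\log N}{K}+\sqrt{\frac{\log N}{K}}\right)
\end{align}
samples per task recover the support union.
The full result is slightly sharper, and it covers edges that are present in only some tasks.
Second, we prove a lower bound for all estimators, which matches the full result except in a narrow range of parameters.
Third, for $K=1$ we remove the factor $d$ that separated the upper bound $d\lambda^{-2}\log N$ of \citet{MVL} from the lower bound $\lambda^{-2}\log N$ of \citet{WWR}.
\citet{KKMM} pointed out that it was unknown which of the two is loose.
We show that the lower bound is tight whenever $d\lambda^2=O(1)$.

These results concern sample complexity only.
The estimator of \citet{HJS} runs in polynomial time and also handles non-Gaussian data.
We claim neither property for ours, and our universal constants are very large.

Section~\ref{sec:background} reviews earlier bounds, and Section~\ref{sec:prelims} defines the model class.
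Section~\ref{sec:consistency} states the results, and Section~\ref{sec:method} describes the estimator.
Section~\ref{sec:conclusions} lists what remains open.
All proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Description}\\
\hline
$[N]$ & the set $\{1,\dots,N\}$\\
$\|v\|$, $\ip{v}{w}$ & Euclidean norm and inner product, also for tuples of vectors and matrices\\
$\|A\|_2$, $\|A\|_F$ & spectral and Frobenius norms\\
$A\preceq B$ & $B-A$ is positive semidefinite\\
$\mathbf 1_j$, $\mathbf 1_Q$ & indicator vectors of the node $j$ and of the set $Q$\\
$\lesssim$, $\asymp$ & inequality and equality up to constant factors\\
\hline
\end{tabular}
\caption{Notation.}
\end{table}

Let $x\in\R^N$ be a centered Gaussian vector with covariance $\Sigma\succ0$ and precision matrix $\Omega=\Sigma^{-1}=(\omega_{ij})$.
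Its graph joins $i\ne j$ when $\omega_{ij}\neq0$.
The strength of an edge is the magnitude of the partial correlation $\rho_{ij}=-\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}$.

For a single task, \citet{RWRY} analyzed $\ell_1$ regularization under incoherence.
\citet{WWR} proved a lower bound of order $\lambda^{-2}\log N$, and one of order $d\log(N/d)/\log(d\lambda)$ for large $d\lambda$.
\citet{MVL} showed that $O(d\lambda^{-2}\log N)$ samples and $N^{O(d)}$ time suffice with no further assumption.
\citet{KKMM} attained $O(\lambda^{-2}\log N)$ for attractive models, in which all partial correlations are nonnegative.
For general models, the gap of a factor $d$ is still recorded by \citet{DKY} and \citet{TD}.

For several tasks, the closest results after \citet{HJS} assume bounded eigenvalues.
\citet{RKFL} recover the support union by thresholding a chi-type statistic.
The scale $\log N+\sqrt{K\log N}$ behind Eq.~\eqref{eq:intro} is that of such a statistic, and their test is calibrated for $M\gg d^2(K+\log N)^2$.
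\citet{TAJ} analyze an exhaustive search that succeeds for $M\gtrsim d+\lambda^{-2}(1+K^{-1}\log N)$, with constants depending on the condition number.
\citet{ZZH} obtain the rate $K^{-1}\log N$ in a different model, where the tasks are random perturbations of one precision matrix and their data can be pooled.

\section{Preliminaries}\label{sec:prelims}

For each task $k\in[K]$ we observe $M$ samples from a centered Gaussian distribution on $\R^N$.
It has covariance $\Sigma\si k$, precision matrix $\Omega\si k$ and partial correlations $\rho_{ij}\si k$.
All samples are independent.
The \emph{support union} is
\[
\mathcal S=\{\{i,j\}\mid i\ne j\text{ and }\omega_{ij}\si k\ne0\text{ for some }k\},
\]
and $S_i$ is the set of neighbors of $i$ in $\mathcal S$.
Fix an integer $1\le d<N$, a strength $\lambda\in(0,1/2]$, and a real number $K_0$ with $\max(1,K\lambda^2)\le K_0\le K$.

\begin{assumption}\label{asm}
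Every node satisfies $|S_i|\le d$, and every edge $\{i,j\}\in\mathcal S$ satisfies
\[
\sum_kc_{ij}\si k\ge K_0,\qquad\text{where}\quad c_{ij}\si k=\min\left(1,\frac{K_0(\rho_{ij}\si k)^2}{K\lambda^2}\right).
\]
\end{assumption}

The parameter $K_0$ is the number of tasks over which each edge must be spread.
For $K_0=K$, the edge condition says that $|\rho_{ij}\si k|\ge\lambda$ in every task.
For $K_0=\max(1,K\lambda^2)$, it says only that $K^{-1}\sum_k(\rho_{ij}\si k)^2\ge\lambda^2$.
Signs, variances and condition numbers are unrestricted, and they may differ between tasks.

For a failure probability $\delta\in(0,1/4]$, define
\begin{align}\label{eq:rates}
\ell=\log\frac{4N}{\delta},\qquad R=\frac{\ell+\sqrt{K\ell}}{K\lambda^2},\qquad P=\frac{d\log(eN/d)}{K_0}.
\end{align}
Informally, $R$ is the cost of finding one weak edge and $P$ is the cost of locating a neighborhood.
Let $M^*$ be the least $M$ for which some estimator returns $\mathcal S$ with probability at least $1-\delta$ under every model satisfying Assumption~\ref{asm}.
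Estimators may depend on $d,\lambda,K_0$ and $\delta$.

\section{Consistency Analysis}\label{sec:consistency}

\subsection{Recovery of the Support Union}

Our main result bounds $M^*$ for all values of the parameters.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property.
If Assumption~\ref{asm} holds and
\begin{align}\label{eq:main}
M\ge C\left(d+R+\frac{P}{\log(2+P/R)}\right),
\end{align}
then the estimator of Section~\ref{sec:method} returns $\mathcal S$ with probability at least $1-\delta$.
\end{theorem}

Setting $K_0=K$, fixing $\delta$ and dropping the logarithm in the denominator gives Eq.~\eqref{eq:intro}.
Compared with Eq.~\eqref{eq:hjs}, the dependence on $d$ is linear, the bound decreases in $K$, and incoherence is not needed.

\subsection{Recovery of the Entries and Edge Signs}

Once the support union is known, least squares gives the remaining conclusions of Theorem~1 in \citet{HJS}.
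These concern each task separately, so the term $\log(KN)$ returns.

\begin{theorem}\label{thm:signs}
There is a universal constant $C'$ with the following property.
Suppose that the conditions of Theorem~\ref{thm:main} hold, and that $\varepsilon=C'\sqrt{\log(KN/\delta)/M}$ is at most $1$.
Then there is an estimator $\widehat\Omega$ that, with probability at least $1-2\delta$, has support union $\mathcal S$ and satisfies
\[
|\widehat\omega_{ij}\si k-\omega_{ij}\si k|\le\varepsilon\sqrt{\omega_{ii}\si k\omega_{jj}\si k}\qquad\text{for all }i,j,k.
\]
In particular, it recovers the sign of every entry with $|\rho_{ij}\si k|>\varepsilon$.
\end{theorem}

\subsection{Comparison to the Single-Task Problem}

Fix $\delta=1/4$ and let $d\le N/4$.
For $K=1$, Theorem~\ref{thm:main} gives
\[
M^*\lesssim d\log(eN/d)+\lambda^{-2}\log N,
\]
which replaces the product in the bound of \citet{MVL} by a sum.
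Together with Theorem~\ref{thm:lower} below, it shows that for $K=1$ and any fixed $\gamma>0$,
\[
M^*\asymp\frac{\log N}{\lambda^2}\quad\text{if }\lambda\lesssim d^{-1/2},
\qquad
M^*\asymp\frac{d\log N}{\log(d+2)}\quad\text{if }\lambda\ge d^{-1/2+\gamma}\text{ and }d\le N^{1-\gamma}.
\]

Now let $K_0=K$ and $d\lambda^2\lesssim1$.
Then $P\lesssim R$, and therefore
\[
M^*\asymp d+\frac1{\lambda^2}\left(\frac{\log N}K+\sqrt{\frac{\log N}K}\right).
\]
The per-task cost falls like $1/K$ for the first $\log N$ tasks and like $1/\sqrt K$ afterwards, until it reaches order $d$.
In particular it can be much smaller than $\lambda^{-2}$, which the bound of \citet{TAJ} cannot.
Their bound has no term corresponding to $P$, even for small $K_0$.
The next theorem shows that such a term is unavoidable without their eigenvalue assumption.

\subsection{Information-Theoretic Lower Bound}

\begin{theorem}\label{thm:lower}
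There is a universal constant $c>0$ such that, whenever $d\le N/4$,
\begin{align}\label{eq:lower}
M^*\ge c\left(d+R+\frac{P}{\log(d+2)}\right).
\end{align}
\end{theorem}

Eqs.~\eqref{eq:main} and \eqref{eq:lower} agree up to constants if $P\lesssim d+R$, and also if $P\gtrsim d^\gamma R$ for a fixed $\gamma>0$.
We do not determine the exact order in the remaining range.
There the ratio of the two bounds is $O(\log d/\log\log d)$ as $d\to\infty$, as one sees by treating $P/R\le\sqrt{\log d}$ and $P/R>\sqrt{\log d}$ separately.

Theorem~4 of \citet{HJS} states a lower bound for recovering a common support that grows like $\log K$.
That statement cannot hold in general: for $K_0=K$ and $K\to\infty$, the right side of Eq.~\eqref{eq:main} tends to $Cd$.
Their argument applies \citet{WWR} to $KN$ variables, but the hard ensembles of that paper do not consist of $K$ blocks with a common support.

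\section{Pairwise Comparison Method}\label{sec:method}

As in \citet{MVL}, we first estimate conditional variances, and then compare two candidate neighborhoods by regressing on their union.
The difficulty is that two candidates can differ in $d$ nodes while their fits differ only by about $\lambda^2$.
A union bound over all candidates then costs $d\lambda^{-2}\log N$ samples.

We avoid this by giving each set of nodes a data-dependent \emph{capacity}.
It measures how much evidence the set would have to produce if all its members were true neighbors.
The main step, Lemma~\ref{lem:count}, shows that only $O(e^{m\ell})$ sets of non-neighbors have capacity $m$, whatever their cardinality.
Selection by pairwise tests goes back to Le Cam and Birg\'e \citep{Birge}, and weighted union bounds of this form are standard in model selection \citep{BBM}.

Take two disjoint halves of $n=\lfloor M/2\rfloor$ samples from each task, and set
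\[
L=10^4\left(2+\frac PR\right)^{1/14},\quad
\mb=\left\lceil\frac{d\log(eN/d)}{\ell}\right\rceil,\quad
\eta=\frac{\min(1,\sqrt{\ell/K})}{L^5},\quad
b=\left\lfloor\frac{224\,\mb\ell}{n\log L}\right\rfloor.
\]
A \emph{candidate} for node $j$ is a subset of $[N]\setminus\{j\}$ with at most $d$ elements.

\paragraph{Step 1: scales.}
Let $\rss_k(j|T)$ be the residual sum of squares of variable $j$ regressed on the variables $T$, in the first half of task $k$.
Let $T_j$ be the candidate $T$ that minimizes
\begin{align}\label{eq:score}
\max_{T'}\ \#\{k\mid\rss_k(j|T)>L^2\,\rss_k(j|T')\},
\end{align}
where $T'$ ranges over candidates and ties are broken in a fixed order.
This rule is in the spirit of the tournaments of \citet{LuM}.
Put $\widehat\sigma_{kj}^2=\rss_k(j|T_j)/n$.

\paragraph{Step 2: evidence.}
Fix a node $i$ and a set $U\subseteq[N]\setminus\{i\}$ with $1\le|U|\le2d$.
In the second half of task $k$, let $y_k\in\R^n$ be the column of variable $i$, and let $X_k\in\R^{n\times|U|}$ contain the columns of $U$.
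Let $V_k$ be the residual sum of squares of $y_k$ on $X_k$.
Let $g_{kj}$, for $j\in U$, be the columns of $X_k(X_k\T X_k)^{-1}$, and define
\[
\alpha_{kj}=\min\left(\sqrt n\,\widehat\sigma_{kj},\,1/\|g_{kj}\|\right),\qquad e_{kj}=\alpha_{kj}g_{kj}.
\]
Thus $\|e_{kj}\|\le1$.
Put $s=(n-|U|)/2-1$.
For $W\succeq0$ with range in the column space of $X_k$, let
\[
\Ev_k(W)=\det(I+W)^{-1/2}\left(1+\frac{y_k\T W(I+W)^{-1}y_k}{V_k}\right)^{s}.
\]
The \emph{evidence} of a sequence $J=(j_1,\dots,j_m)\in U^m$, with repetitions allowed, is
\[
\Ev(U,J)=\prod_k\Ev_k\Big(\eta\sum_{t=1}^me_{kj_t}e_{kj_t}\T\Big).
\]

\paragraph{Step 3: capacity.}
Let $A\subseteq U$ be nonempty.
A \emph{profile} on $A$ is a real array $(a_{kj})$ with $\sum_ka_{kj}^2=1$ for each $j\in A$.
Given a profile, a node $j\in A$ and a set $D\subseteq[K]$ of discarded tasks, let $\phi_{j,D}\in(\R^n\times\R^{n\times n})^K$ have $k$-th block
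\[
\Big(\sqrt\eta\,a_{kj}e_{kj},\ \frac{\eta}{\sqrt\ell}\,e_{kj}e_{kj}\T\Big)\quad\text{if }k\notin D,\qquad(0,0)\quad\text{if }k\in D.
\]
A \emph{balanced selection} of length $m$ is a sequence $(j_t,D_t)_{t\le m}$ with $j_t\in A$, $|D_t|\le b$ and
\[
\Big\|\sum_{t=1}^m\phi_{j_t,D_t}\Big\|^2\le\frac m2.
\]
The capacity $\capa(A,U)$ is the largest $m\le\mb$ such that every profile on $A$ has a balanced selection of length $m$.
It is at least $1$, because
\begin{align}\label{eq:phinorm}
\|\phi_{j,D}\|^2\le\eta+\eta^2K/\ell\le2L^{-5}.
\end{align}
We call $A$ \emph{significant in $U$} if, for $m=\capa(A,U)$, some $J\in A^m$ has $\Ev(U,J)\ge e^{4m\ell}$.
The empty set has capacity $0$ and is never significant.

\paragraph{Step 4: comparisons.}
A candidate $T$ for node $i$ is \emph{accepted} if the following hold for every other candidate $T'$, with $U=T\cup T'$.
\begin{enumerate}
\item[(i)] The set $T'\setminus T$ is not significant in $U$.
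\item[(ii)] If $\capa(T\setminus T',U)\ge\capa(T'\setminus T,U)$, then $T\setminus T'$ is significant in $U$.
\end{enumerate}
At most one candidate is accepted.
Indeed, given two, name them so that the premise of (ii) holds.
Then (ii) for $T$ contradicts (i) for $T'$.
The output joins each node to the members of its accepted candidate, if it has one.

For $K=1$ the profiles are sign vectors, and the method takes $N^{O(d)}\,{\rm poly}(M)$ arithmetic operations.
For general $K$, computing the capacity is a semialgebraic decision problem for which we claim no efficient algorithm.

\section{Concluding Remarks}\label{sec:conclusions}

We bounded the sample complexity of support union recovery in terms of degree and edge strength alone, and showed that the bound is optimal outside a narrow range.
Three questions remain.
The first is whether $\log(2+P/R)$ in Eq.~\eqref{eq:main} can be replaced by $\log(d+2)$, which would close that range.
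The second is for which classes of models a polynomial-time method attains these rates.
The third is whether the rates persist for sub-Gaussian data, where regression residuals need not be independent of the regressors.

\appendix
\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

The proof rests on four lemmas.
The estimator does not change when a variable in a task is multiplied by a positive constant.
We therefore assume that $\omega_{jj}\si k=1$ for all $j$ and $k$.

Since $\sqrt z\le z/\log z$ for $z\ge2$, we have $L^7R\le10^{28}(3R+P/\log(2+P/R))$.
Also $\log L\ge\max(1,\frac1{14}\log(2+P/R))$.
For $C$ large enough, Eq.~\eqref{eq:main} thus gives $n\ge100d$, $n\ge2000L^7R$ and $n\log L\ge2000(P+R)$.
Moreover $\mb\le d$, and $\mb\ell/K_0\le P+\ell/K_0\le P+R$.
Writing $h=nK\lambda^2/(2L)$, we obtain
\begin{align}\label{eq:cond}
n\ge100d,\qquad \eta h\ge1000L\ell,\qquad \frac{\mb\ell}{K_0}\le\frac{n\log L}{2000},\qquad b\le\min\left(\ell,\frac{K_0}8\right).
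\end{align}

Call task $k$ \emph{regular} for a set $U$ in a given half if the sample covariance of that half satisfies
$L^{-1}\Sigma\si k_{UU}\preceq\widehat\Sigma\si k_{UU}\preceq L\Sigma\si k_{UU}$.
Put
\[
r=\frac8{n\log L}\left(\frac K{d^2}+6\mb\ell\right).
\]

\begin{lemma}\label{lem:regular}
With probability at least $1-e^{-2\ell}$, the following hold in both halves and for every $U\subseteq[N]$ with $|U|\le2d$.
At most $r$ tasks are irregular for $U$.
For each edge $\{i,j\}\in\mathcal S$, these tasks contribute at most a quarter of $\sum_kc_{ij}\si k$.
\end{lemma}
\begin{proof}
After whitening, regularity says that an $n\times|U|$ standard Gaussian matrix $G$ has its singular values in $[\sqrt{n/L},\sqrt{Ln}]$.
The bound $\P[\|G\|_2>\sqrt n+\sqrt{|U|}+t]\le e^{-t^2/2}$ \citep{DS} gives $\P[\|G\|_2>\sqrt{Ln}]\le e^{-Ln/4}$.

Take a $(1/L)$-net of the unit sphere with at most $(3L)^{2d}$ points.
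If $\|G\|_2\le\sqrt{Ln}$ and the least singular value is below $\sqrt{n/L}$, then some net point $v$ has $\|Gv\|^2\le4n/L$.
By the Chernoff bound for $\chi^2_n$, this has probability at most $(4e/L)^{n/2}\le L^{-n/3}$ for each $v$.
A task is therefore irregular with probability at most $e^{-Ln/4}+L^{4d-n/3}\le L^{-n/4}$.

Let $c_k\in[0,1]$ be fixed weights, let $Y$ be the total weight of the irregular tasks, and let $\theta=(n/8)\log L$.
The tasks are independent and $e^{\theta c_k}-1\le c_ke^\theta$, so $\E e^{\theta Y}\le\exp(L^{-n/8}\sum_kc_k)$.
Since $L^{-n/8}\le d^{-2}$, with probability at least $1-e^{-6\mb\ell}$ we have
\begin{align}\label{eq:weight}
Y\le\frac8{n\log L}\Big(d^{-2}\sum_kc_k+6\mb\ell\Big).
\end{align}
For $c_k=1$, the right side is $r$.
For $c_k=c_{ij}\si k$, Eq.~\eqref{eq:cond} bounds it by $0.01\sum_kc_k+0.024K_0\le\frac14\sum_kc_k$.

There are at most $(eN/d)^d\le e^{\mb\ell}$ sets of size at most $d$, hence at most $e^{2\mb\ell}$ sets $U$.
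There are at most $2N^2\le e^{2\ell}$ choices of a half and a weight vector.
A union bound completes the proof.
\end{proof}

Let $\mathcal A_i$ be the event that the conclusions of Lemma~\ref{lem:regular} hold for all sets in the first half, and for all sets not containing $i$ in the second half.
This event does not depend on the columns $y_k$ of node $i$ in the second half.

\begin{lemma}\label{lem:scales}
Assume $\mathcal A_i$, let $U$ be as in Step 2, and let $j\in U$.
\begin{enumerate}
\item[(a)] At most $3r$ tasks have $\widehat\sigma_{kj}^2>L^3$.
\item[(b)] If task $k$ is regular for $T_j\cup\{j\}$ in the first half and for $U$ in the second half, then $\alpha_{kj}^2\ge n/L$.
\end{enumerate}
\end{lemma}
\begin{proof}
The conditional variance of variable $j$ given $T$ is the minimum of $v\T\Sigma\si kv$ over vectors $v$ supported on $T\cup\{j\}$ with $v_j=1$.
It is at least $1/\omega_{jj}\si k=1$, with equality for $T=S_j$.
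The same minimum for the sample covariance is $\rss_k(j|T)/n$.
In a task regular for $T\cup\{j\}$, the two minima are within a factor $L$ of each other.
This proves (b), since $1/\|g_{kj}\|^2$ is the residual sum of squares of $j$ on $U\setminus\{j\}$ in the second half.

In a task regular for both $S_j\cup\{j\}$ and $T'\cup\{j\}$, we have $\rss_k(j|S_j)\le Ln\le L^2\rss_k(j|T')$.
So the score in Eq.~\eqref{eq:score} is at most $2r$ for $T=S_j$, and hence also for $T=T_j$.
Taking $T'=S_j$, all but $3r$ tasks satisfy $\rss_k(j|T_j)\le L^2\rss_k(j|S_j)\le L^3n$.
\end{proof}

From now on we fix $i$ and write $S=S_i$.
We condition on the first half and on all second-half columns other than those of $i$.
This fixes $\mathcal A_i$, the vectors $e_{kj}$ and the capacities.
For $U\supseteq S$ we have $y_k=u_k+\xi_k$, where $u_k=X_k(\rho_{ij}\si k)_{j\in U}$ and the $\xi_k$ are independent standard Gaussian vectors.
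Furthermore,
\begin{align}\label{eq:mean}
\ip{e_{kj}}{u_k}=\alpha_{kj}\rho_{ij}\si k\qquad\text{for }j\in U.
\end{align}

\begin{lemma}\label{lem:evidence}
Let $U\supseteq S$ and $W$ be as in Step 2, and let $H=W(I+W)^{-1}$.
\begin{enumerate}
\item[(a)] If $Wu_k=0$, then $\E[\Ev_k(W)]\le1$.
\item[(b)] In general, $\E[1/\Ev_k(W)]\le e^{2\|W\|_F^2}\,(1+u_k\T Hu_k/n)^{-n/8}$.
\item[(c)] If $0\preceq W'\preceq W$, then $\Ev_k(W)\ge e^{-\tr(W-W')/2}\,\Ev_k(W')$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $k$.
The variable $V$ is $\chi^2_{2s+2}$, with density proportional to $v^se^{-v/2}$, and it is independent of $y\T Hy$.
From $n\ge100d$ we have $s\ge n/4$ and $s-1\ge2d$.

(a) For $q\ge0$, the substitution $v\mapsto v+q$ gives $\E(1+q/V)^s=e^{q/2}\,\P[V>q]\le e^{q/2}$.
Since $Hu=0$, we have $\E e^{y\T Hy/2}=\det(I-H)^{-1/2}=\det(I+W)^{1/2}$, and the claim follows.

(b) Let $G$ be an independent Gamma variable with shape $s$ and scale $1$.
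Put $\tau=2G/V$ and $B=\tau/(1+\tau)$.
Then $(1+q/V)^{-s}=\E_Ge^{-\tau q/2}$.
Let $Y=\log\det(I+\tau H)$ and $z=u\T Hu$.
Integrating over $\xi$ and using $H\preceq I$,
\[
\E_\xi e^{-\tau y\T Hy/2}=e^{-Y/2}\exp\left(-\tfrac\tau2u\T H(I+\tau H)^{-1}u\right)\le e^{-Y/2}e^{-Bz/2}.
\]
By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:cs}
\E[1/\Ev(W)]\le\det(I+W)^{1/2}\,(\E e^{-Y})^{1/2}\,(\E e^{-Bz})^{1/2}.
\end{align}
The ratio $B=G/(G+V/2)$ is independent of $G+V/2$, so $\E[G\mid B]=(2s+1)B$.
Jensen's inequality gives
\[
\E e^{-Bz}\le\E e^{-Gz/(2s+1)}=\left(1+\frac z{2s+1}\right)^{-s}\le(1+z/n)^{-n/4}.
\]

It remains to bound $\E e^{-Y}$.
The density of $\tau$ is proportional to $\tau^{s-1}(1+\tau)^{-2s-1}$.
Hence $\E\tau=1$ and $\E\tau^2=(s+1)/(s-1)\le2$.
Let $\kappa=\tr H$, so that $0\le dY/d\tau\le\kappa$, and let $f=e^{-tY}$ for $t\in[0,1]$.
Integration by parts gives $\Cov(\tau,f)=s^{-1}\E[\tau(1+\tau)\,df/d\tau]$.
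Now $f$ is nonincreasing in $\tau$, while $\kappa\tau-Y$ and $\tau(1+\tau)$ are nondecreasing.
Chebyshev's association inequality, used twice, gives
\[
\Cov(Y,f)\ge\kappa\Cov(\tau,f)\ge-\frac{t\kappa^2}s\E[\tau(1+\tau)f]\ge-\frac{2t\kappa^2}{s-1}\E f.
\]
Thus $\frac d{dt}\log\E e^{-tY}\le-\E Y+2t\kappa^2/(s-1)$, and so $\log\E e^{-Y}\le-\E Y+\kappa^2/(s-1)$.

The rank of $H$ is at most $2d\le s-1$, so $\kappa^2\le(s-1)\|H\|_F^2$.
From $\log(1+x)\ge x-x^2/2$ we get $\E Y\ge\kappa-\|H\|_F^2$.
Therefore $\log\E e^{-Y}\le-\kappa+2\|W\|_F^2$.
Finally, $\log(1+x)-x/(1+x)\le x^2/2$ gives $\log\det(I+W)\le\kappa+\|W\|_F^2/2$.
Substituting in Eq.~\eqref{eq:cs} proves (b).

(c) The map $W\mapsto I-(I+W)^{-1}$ is monotone.
By concavity, $\log\det(I+W)\le\log\det(I+W')+\tr(W-W')$.
\end{proof}

The next lemma counts sets by capacity.
Its first step resembles the perceptron argument of \citet{Nov}.
Its last step adapts the Gaussian shift proof of the dual Sudakov inequality \citep[Section 3.3]{LT}.

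\begin{lemma}\label{lem:count}
Assume $\mathcal A_i$.
For each candidate $A$ for node $i$ that is disjoint from $S$, write $m(A)=\capa(A,S\cup A)$.
Then $\sum_Ae^{-m(A)\ell}\le6$.
\end{lemma}
\begin{proof}
The empty set contributes $1$.
The sets with $m(A)=\mb$ contribute at most $1$, since there are at most $e^{\mb\ell}$ candidates.
Fix a set $A$ with $1\le m=m(A)<\mb$, and let $U=S\cup A$.
We construct a short vector from which $A$ can be decoded in Gaussian noise, by a rule that does not depend on $A$.

\medskip\noindent\emph{Part I: a vector correlated with every member of $A$.}
By the definition of capacity, some profile has no balanced selection of length $m+1$.
The same profile has one of length $m$.
Let $\Phi=(w_k,Z_k)_k$ be its sum, so that $\|\Phi\|^2\le m/2$ and $Z_k\succeq0$.
For all $j\in A$ and $|D|\le b$ we have $\|\Phi+\phi_{j,D}\|^2>(m+1)/2$.
By Eq.~\eqref{eq:phinorm},
\begin{align}\label{eq:margin}
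\ip\Phi{\phi_{j,D}}>1/4-L^{-5}.
\end{align}
Let $D(j)$ consist of the tasks that are irregular for $U$ in the second half or have $\widehat\sigma_{kj}^2>L^3$.
By Lemma~\ref{lem:scales}(a), $|D(j)|\le4r$.
We claim that
\begin{align}\label{eq:goodmargin}
\ip\Phi{\phi_{j,D(j)}}\ge1/8\qquad\text{for all }j\in A.
\end{align}
If $K\le\mb^2\ell$, then $K/d^2\le\ell$, so $4r\le224\,\mb\ell/(n\log L)$.
Hence $|D(j)|\le b$ and Eq.~\eqref{eq:margin} applies.
If $K>\mb^2\ell$, then $\eta\le L^{-5}/\mb$ and $4r\le224K/(\mb n\log L)\le K/\mb$.
In this case
\[
\|\phi_{j,\emptyset}-\phi_{j,D(j)}\|^2\le\eta+\eta^2|D(j)|/\ell\le2L^{-5}/\mb.
\]
Replacing $D=\emptyset$ by $D(j)$ thus changes the left side of Eq.~\eqref{eq:margin} by at most $L^{-5/2}$, which proves the claim.

\medskip\noindent\emph{Part II: transfer to a space that does not depend on $A$.}
For $j\in[N]$ let $f_{kj}=(\Omega\si k)^{1/2}\mathbf 1_j\in\R^N$.
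These are unit vectors determined by the true model.
If task $k$ is regular for $U$ in the second half, define the $N\times n$ matrix
\[
F_k=\sqrt{n/L}\,(\Sigma\si k)^{1/2}\sum_{j\in U}\mathbf 1_jg_{kj}\T.
\]
Otherwise let $F_k=0$.
The Gram matrix of the $g_{kj}$ is $(X_k\T X_k)^{-1}$, which is at most $(L/n)(\Sigma\si k_{UU})^{-1}$ in a regular task.
So $F_kF_k\T$ is dominated by an orthogonal projection, and $\|F_k\|_2\le1$.

For $j\notin U$ we have $F_k\T f_{kj}=0$.
For $j\in A$ and $k\notin D(j)$ we have $F_k\T f_{kj}=\sqrt{n/L}\,g_{kj}$ and $\alpha_{kj}^2\le nL^3$.
In that case $e_{kj}$ equals $F_k\T f_{kj}$ times a scalar in $[0,L^2]$.

Let $\widetilde w_k=F_kw_k$ and $\widetilde Z_k=F_kZ_kF_k\T\succeq0$.
Then $\widetilde\Phi=(\widetilde w_k,\widetilde Z_k)_k$ satisfies $\|\widetilde\Phi\|^2\le m/2$.
Define
\[
p_j=\eta\sum_k\ip{\widetilde w_k}{f_{kj}}^2,\qquad q_j=\frac\eta{\sqrt\ell}\sum_kf_{kj}\T\widetilde Z_kf_{kj}.
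\]
Every term in these sums is nonnegative.
For $j\in A$, Eq.~\eqref{eq:goodmargin}, the Cauchy--Schwarz inequality and $\sum_ka_{kj}^2=1$ give $L^2\sqrt{p_j}+L^4q_j\ge1/8$.
Consequently
\begin{align}\label{eq:gap}
p_j+q_j\ge\frac1{256L^4}\quad\text{for }j\in A,\qquad p_j=q_j=0\quad\text{for }j\notin U.
\end{align}

\medskip\noindent\emph{Part III: decoding.}
Let $\mu_0$ be the standard Gaussian measure on $(\R^N\times\R^{N\times N})^K$, and let $\mu_A$ be its translate by $\sqrt\ell\,\widetilde\Phi$.
For a point $(v_k,\Gamma_k)_k$ of this space, define
\[
\Psi_j=\eta\sum_k\left(\ip{v_k}{f_{kj}}^2-1+f_{kj}\T\Gamma_kf_{kj}\right),\qquad
\widehat A=\left\{j\notin S\cup\{i\}\ \middle|\ \Psi_j>\frac{\ell}{768L^4}\right\}.
\]
The map $\widehat A$ does not depend on $A$.
For fixed $j$, the $2K$ variables $\ip{v_k}{f_{kj}}$ and $f_{kj}\T\Gamma_kf_{kj}$ are independent Gaussians of variance one under $\mu_A$.
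For a standard Gaussian $\zeta$, a real $x$ and $0\le\theta\le1/4$,
\begin{align*}
\log\E e^{\theta(\zeta^2-1)}&=-\theta-\tfrac12\log(1-2\theta)\le2\theta^2,\\
\log\E e^{-\theta((\zeta+x)^2-1)}&=\theta-\tfrac12\log(1+2\theta)-\frac{\theta x^2}{1+2\theta}\le\theta^2-\tfrac23\theta x^2.
\end{align*}
Take $t=L^5/4$ and $\theta=t\eta$, so that $\theta\le1/4$ and $K\theta^2\le\ell/16$.
Under $\mu_A$ we obtain
\[
\log\E e^{t\Psi_j}\le\ell\quad(j\notin U),\qquad
\log\E e^{-t\Psi_j}\le\ell-\tfrac23t\ell(p_j+q_j)\quad(j\in A).
\]
By Eq.~\eqref{eq:gap} and Markov's inequality, each node is misclassified with probability at most $\exp(\ell-L\ell/3072)\le e^{-2\ell}$.
Hence $\mu_A[\widehat A=A]\ge1/2$.

The density $d\mu_A/d\mu_0$ has second moment $\exp(\ell\|\widetilde\Phi\|^2)\le e^{m\ell}$ under $\mu_0$.
The Cauchy--Schwarz inequality then gives $\mu_0[\widehat A=A]\ge\frac14e^{-m\ell}$.
The events $\{\widehat A=A\}$ are disjoint, so the sets with $1\le m(A)<\mb$ contribute at most $4$ to the sum.
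\end{proof}

We can now assemble the argument.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We keep the conditioning above, assume $\mathcal A_i$, and bound the probability that $S$ is not accepted.
For a rival candidate $T'$, write $A=T'\setminus S$ and $U=S\cup A$.

\medskip\noindent\emph{Part I: condition (i).}
Let $A$ be nonempty, $m=m(A)$ and $J\in A^m$.
By Eq.~\eqref{eq:mean}, $\ip{e_{kj}}{u_k}=0$ for $j\in A$.
Lemma~\ref{lem:evidence}(a) and the independence of the tasks give $\P[\Ev(U,J)\ge e^{4m\ell}]\le e^{-4m\ell}$.
There are at most $N^m\le e^{m\ell}$ sequences $J$.
By Lemma~\ref{lem:count}, condition (i) fails for some rival with probability at most
\[
\sum_{A\ne\emptyset}e^{-3m(A)\ell}\le6e^{-2\ell}.
\]

\medskip\noindent\emph{Part II: a profile for the true neighbors.}
Fix $A$, possibly empty, and $j\in S$.
Let $\mathcal K_j$ be the set of tasks that satisfy the hypothesis of Lemma~\ref{lem:scales}(b).
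By $\mathcal A_i$ and Assumption~\ref{asm}, $\sum_{k\in\mathcal K_j}c_{ij}\si k\ge K_0/2$.
Define a profile on $S$ by
\[
a_{kj}={\rm sgn}(\rho_{ij}\si k)\Big(c_{ij}\si k\Big/\sum_{k'\in\mathcal K_j}c_{ij}\si{k'}\Big)^{1/2}\quad\text{for }k\in\mathcal K_j,
\]
and $a_{kj}=0$ otherwise.
Then $a_{kj}^2\le2c_{ij}\si k/K_0\le2(\rho_{ij}\si k)^2/(K\lambda^2)$.
With Eq.~\eqref{eq:mean} and Lemma~\ref{lem:scales}(b), this gives for all $k$
\begin{align}\label{eq:profile}
a_{kj}^2\le2/K_0,\qquad a_{kj}\ip{e_{kj}}{u_k}\ge\sqrt h\,a_{kj}^2.
\end{align}
This profile depends on $A$ but not on the noise vectors $\xi_k$.

\medskip\noindent\emph{Part III: balanced selections have large evidence.}
Let $(j_t,D_t)_{t\le m}$ be a balanced selection for this profile, with $j_t\in S$ and $m\le\mb$.
Let $(w_k,Z_k)_k$ be its sum and $J=(j_t)_{t\le m}$.
We show that
\begin{align}\label{eq:power}
\P[\Ev(U,J)<e^{4m\ell}]\le e^{-4m\ell}.
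\end{align}
For each task $k$, use the indices $t$ with $k\notin D_t$ to form a matrix $Q_k$ with columns $\sqrt\eta\,e_{kj_t}$ and a vector $v_k$ with entries $\sqrt{\eta h}\,a_{kj_t}$.
Let $\pi_k$ be the sum of $a_{kj_t}^2$ over the same indices.
Put $W_k'=Q_kQ_k\T=\sqrt\ell\,Z_k$ and $H_k'=W_k'(I+W_k')^{-1}$.
Since $H_k'=Q_k(I+Q_k\T Q_k)^{-1}Q_k\T$, completing the square and using Eq.~\eqref{eq:profile} gives
\[
u_k\T H_k'u_k\ge2v_k\T Q_k\T u_k-\|v_k\|^2-\|Q_kv_k\|^2\ge\eta h\,(\pi_k-\|w_k\|^2).
\]
Let $z_k=\max(0,\pi_k-\|w_k\|^2)$.
Since $H_k'\succeq0$, Eq.~\eqref{eq:cond} gives $u_k\T H_k'u_k\ge1000L\ell z_k$.
By Eqs.~\eqref{eq:cond} and \eqref{eq:profile},
\[
\sum_kz_k\ge m\left(1-\frac{2b}{K_0}\right)-\frac m2\ge\frac m4,\qquad
\frac{1000\ell z_k}n\le\frac{2000\,\mb\ell}{nK_0}\le\log L.
\]
For $0\le x\le\log L$ we have $1+Lx\ge e^x$.
Hence $\log(1+u_k\T H_k'u_k/n)\ge1000\ell z_k/n$.

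The matrices that define $\Ev(U,J)$ exceed the $W_k'$ by positive semidefinite matrices of total trace at most $\eta bm\le m\ell$.
Also $\sum_k\|W_k'\|_F^2\le m\ell/2$.
Parts (b) and (c) of Lemma~\ref{lem:evidence} therefore give
\[
\log\E[1/\Ev(U,J)]\le\frac{m\ell}2+m\ell-125\,\ell\sum_kz_k\le-8m\ell.
\]
Markov's inequality proves Eq.~\eqref{eq:power}.

\medskip\noindent\emph{Part IV: condition (ii).}
Suppose that (ii) fails for a rival $T'$, and let $m=\capa(S\setminus T',U)$.
Then $m\ge m(A)$, and $m\ge1$ because $T'\neq S$.
By the definition of capacity, the profile of Part II has a balanced selection of length $m$ within $S\setminus T'$.
Its sequence $J$ has $\Ev(U,J)<e^{4m\ell}$, since $S\setminus T'$ is not significant.

This last event is determined by the pair $(A,J)$, so we need no union bound over $S\setminus T'$.
We sum Eq.~\eqref{eq:power} over $A$, over $m$, and over the at most $e^{m\ell}$ sequences $J\in S^m$ that come from balanced selections.
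By Lemma~\ref{lem:count}, condition (ii) fails with probability at most
\[
\sum_A\ \sum_{m\ge\max(1,m(A))}e^{-3m\ell}\le2e^{-2\ell}\sum_Ae^{-m(A)\ell}\le12e^{-2\ell}.
\]
The event of Lemma~\ref{lem:regular} implies every $\mathcal A_i$.
Removing the conditioning and summing over $i$, all true neighborhoods are accepted except with probability $(1+18N)e^{-2\ell}\le\delta$.
No node has two accepted candidates, so the output is then $\mathcal S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:signs}}

\begin{proof}
In each task, regress variable $i$ on its estimated neighbors using all $M$ samples.
Let $\widehat\beta_{ij}$ be the coefficients, $V_i$ the residual sum of squares, and $\nu_i$ its degrees of freedom.
Put $\widehat\omega_{ii}=\nu_i/V_i$ and $\widehat\omega_{ij}=-(\widehat\omega_{ii}\widehat\beta_{ij}+\widehat\omega_{jj}\widehat\beta_{ji})/2$, with zeros off the estimated support.

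By Theorem~\ref{thm:main}, with probability at least $1-\delta$ this equals the estimator built from the true sets $S_i$.
We analyze the latter, whose support union is $\mathcal S$ almost surely.
By scale equivariance we may assume $\omega_{jj}=1$ for all $j$.
Then $V_i\sim\chi^2_{\nu_i}$ with $\nu_i\ge M/2$.
For $j\in S_i$ we have $\widehat\beta_{ij}-\rho_{ij}=\zeta_{ij}/\sqrt{V_{ij}}$, where $\zeta_{ij}$ is standard Gaussian and $V_{ij}$ is the residual sum of squares of $j$ on $S_i\setminus\{j\}$.
The variable $V_{ij}$ is a $\chi^2_{\nu_i+1}$ variable times a conditional variance, which is at least $1$.

Let $t=\log(6KN^2/\delta)$.
We use $\P[|\chi^2_\nu-\nu|>2\sqrt{\nu t}+2t]\le2e^{-t}$ \citep{LaM} and $\P[|\zeta_{ij}|>\sqrt{2t}]\le2e^{-t}$, for at most $3KN^2$ variables in total.
For large $C'$, the condition $\varepsilon\le1$ makes $t/M$ small.
So with probability at least $1-\delta$, all the errors $|\widehat\omega_{ii}-1|$ and $|\widehat\beta_{ij}-\rho_{ij}|$ are $O(\sqrt{t/M})$.
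The claim follows because $\omega_{ij}=-\rho_{ij}$ and $|\rho_{ij}|\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Suppose that an estimator $\widehat{\mathcal S}$ has error probability at most $\delta$ throughout the class, using $M$ samples per task.
We use one ensemble for each term of Eq.~\eqref{eq:lower}.

\medskip\noindent\emph{Part I: the term $R$.}
We use a mixture over random signs, a standard device in testing \citep{IS}.
Let $\P_0$ be the law of the data when every covariance is $I$.
For a pair $e$ of nodes, let $\P_e$ be the law obtained by giving that pair correlation $\pm\lambda$, with independent uniform signs across tasks.
All these models satisfy Assumption~\ref{asm}.

For one sample, the likelihood ratios for correlations $\rho$ and $\rho'$ have inner product $1/(1-\rho\rho')$ under $\P_0$.
Hence $\E_0[(d\P_e/d\P_0)^2]=\Delta^K$, where
\[
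\Delta=\frac{(1-\lambda^2)^{-M}+(1+\lambda^2)^{-M}}2=(1-\lambda^4)^{-M/2}\cosh(M\,{\rm artanh}\,\lambda^2).
\]
For $\lambda\le1/2$, the first expression gives $\log\Delta\le2M\lambda^2$ and the second gives $\log\Delta\le2M^2\lambda^4$.
By the Cauchy--Schwarz inequality, $\P_0[\widehat{\mathcal S}=\{e\}]\ge(1-\delta)^2\Delta^{-K}$.
These probabilities sum to at most $\delta$.
Since $N\ge4$ and $\delta\le1/4$,
\[
K\log\Delta\ge\log\left(\binom N2\frac{(1-\delta)^2}\delta\right)\ge\log\frac N{2\delta}\ge\frac\ell2.
\]
Thus $M\ge\ell/(4K\lambda^2)$ and $M\ge\sqrt{K\ell}/(2K\lambda^2)$, which gives $M\ge R/6$.

\medskip\noindent\emph{Part II: the term $d$.}
Suppose that $1\le M\le d-1$.
For $\theta\in\{0,1\}$, let each task follow
\[
x_{d+1}=\sum_{j<d}\beta_jx_j+\theta x_d+\xi,
\]
where $\xi$ and all variables other than $x_{d+1}$ are independent standard Gaussians.
Draw the $\beta_j$ uniformly from $[1,1+B]$, independently over $j$ and over tasks.
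With $u=(\beta_1,\dots,\beta_{d-1},\theta,-1,0,\dots,0)$, the precision matrix is $I-\mathbf 1_{d+1}\mathbf 1_{d+1}\T+uu\T$.
Its graph is a clique of size $d+\theta$, and its nonzero partial correlations have magnitude at least $1/2$.
So Assumption~\ref{asm} holds, and $\mathcal S$ determines $\theta$.

In each task, column $d$ of the data is almost surely a linear combination of the first $d-1$ columns.
Let $v$ be the coefficient vector of least norm.
Given all columns except column $d+1$, changing $\theta$ from $0$ to $1$ has the same effect as shifting $\beta$ by $v$.
The two mixtures are therefore within total variation distance $K\,\E\min(1,\sum_j|v_j|/B)$, which tends to $0$ as $B\to\infty$.
The estimator forces this distance to be at least $1-2\delta\ge1/2$, a contradiction.
Hence $M\ge d$.

\medskip\noindent\emph{Part III: the term $P$.}
We use the hidden clique ensemble of \citet{WWR}.
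Choose $Q\subseteq[N]$ of size $d+1$ uniformly at random.
Let $\Omega\si k=I+\mathbf 1_Q\mathbf 1_Q\T$ in the first $K'=\min(K,\lceil4K_0\rceil)$ tasks, and $\Omega\si k=I$ in the others.
In the first $K'$ tasks each edge has $|\rho_{ij}\si k|=1/2$, so $c_{ij}\si k\ge\max(1/4,K_0/K)$.
Thus Assumption~\ref{asm} holds.

One sample from such a task has Kullback--Leibler divergence $\frac12(\tr\Sigma\si k-N+\log\det\Omega\si k)\le\frac12\log(d+2)$ from the standard Gaussian.
Since $K'\le5K_0$, the mutual information between $Q$ and the data is at most $\frac52K_0M\log(d+2)$.
For $d\le N/4$ we have $\binom N{d+1}\ge(N/d)^d\ge4$.
Fano's inequality gives
\[
\frac52K_0M\log(d+2)\ge\frac34\log\binom N{d+1}-\log2\ge\frac d4\log\frac Nd\ge\frac d8\log\frac{eN}d.
\]
So $M\ge P/(20\log(d+2))$.
Averaging the three bounds proves the theorem.
\end{proof}

\end{document}
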